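# On the Universality of Bias Estimation in Nonparametric Inference without Smoothness Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniformly valid confidence intervals for a regression function usually require a numerical bound on its derivatives. We determine when such a bound can be dispensed with. Call a model unit-free if it is preserved by changes in the units and origins of the variables and by restriction to smaller covariate windows. We prove a dichotomy for all such models, in every dimension, at interior and boundary points. Either no uniformly valid interval shrinks, even when the regression function is zero, or one particular interval is uniformly valid and has oracle length up to an arbitrarily slowly diverging factor. Apart from a polynomial degree, this interval does not depend on the model. It is the robust bias-corrected interval of Calonico, Cattaneo and Farrell, with its usual standard error and Normal critical value, at a bandwidth chosen by a residual check. The diverging factor cannot be removed by any interval with this universal validity. Under classical smoothness conditions, the check retains the MSE-optimal bandwidth often enough to preserve the known Edgeworth expansions.

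## 1 Introduction

A nonparametric confidence interval is only as reliable as its treatment of smoothing bias. Hall (1992) compared the two classical treatments, undersmoothing and explicit bias correction, and favored the first. Calonico, Cattaneo and Farrell (2018), hereafter CCF, showed that bias correction does as well or better once the standard error accounts for it. Much of the appeal of their robust bias-corrected interval is that the researcher chooses a polynomial degree and is never asked how large a derivative might be.

The available guarantees do not fully support this use. They hold at a fixed regression function, or uniformly when its derivatives obey a fixed bound (Calonico, Cattaneo and Farrell, 2022). If all bounds are allowed at once, no uniformly valid, or *honest*, interval can be short (Low, 1997). Armstrong and Kolesár (2018, 2020) therefore recommend that the researcher supply the bound. Yet some assumptions, such as convexity or self-similarity, do support honest inference without one, each through a procedure built for the purpose. Which assumptions do so? And must the procedure know which of them holds?

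We answer both questions for *unit-free* models. These are the assumptions whose meaning does not depend on the units or origins of the variables, and which continue to hold on every smaller covariate window. Convexity is unit-free, while a numerical bound on a second derivative is not. We require no other structure. In particular, the model need not be a convex set, and its members need not be continuous.

Our main finding is that one interval is honest in every unit-free model in which inference is possible at all. Suppose that some honest interval, however constructed, shrinks at some rate when the regression function is zero. Then the robust bias-corrected interval, computed at the largest bandwidth that passes a residual check, is honest too. At each function in the model, its length is that of an oracle who knows the local smoothness, times a factor that may diverge as slowly as desired. No logarithmic factor and no sample splitting are needed, and the errors may be heteroskedastic with only four moments.

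Heuristically, inference fails when the model contains functions that are nonzero at the evaluation point but average to nearly zero on every region. Invariance turns the absence of such functions into a quantitative inequality: the bias, which cannot be observed, is at most a constant times a lack-of-fit measure, which can. The main difficulty is to prove this inequality at the sample points, uniformly over functions of unlimited size and roughness.

We also show that the length cannot be improved. At an interior point, any interval that is honest in all these models must exceed the oracle length by a diverging factor, at every function in every such model. Finally, under the smoothness conditions of CCF, the check leaves their bandwidths unchanged with high enough probability that their coverage error expansions still apply.

The closest earlier results concern particular models. For monotone and convex functions, see Dümbgen (2003), Cai, Low and Xia (2013), and Datta, Mukherjee and Sen (2024). Cai and Low (2004) give a general theory for convex parameter spaces, with procedures that depend on the space. For self-similarity and related conditions, see Picard and Tribouley (2000), Giné and Nickl (2010), and Patschkowski and Rohde (2019). Hoffmann and Nickl (2011) and Bull (2012) prove necessity results for bands within prescribed Hölder scales. Armstrong (2021) shows that the self-similarity constant necessarily affects the width of bands, which anticipates the message of our Theorem 3. To our knowledge, neither a characterization of all unit-free models nor a single interval valid in all of them has been given before.

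Several ingredients are borrowed. Choosing a window by checking residuals follows Spokoiny (1998); see also Davies, Kovac and Meise (2009). Using only observations outside the estimation window for this choice is a device of Cai, Low and Xia (2013). Our oracle benchmark is of the type used by Goldenshluger and Nemirovski (1997). The impossibility argument is in the tradition of Bahadur and Savage (1956). The choice of a weighted near-maximum in Lemma 2 is a standard step in blow-up arguments for differential equations (for example, Poláčik, Quittner and Souplet, 2007).

Section 2 defines the models and the interval. Section 3 states the results and discusses implementation, and Section 4 concludes. All proofs are in the supplement that follows the references.

## 2 Unit-Free Models and Bias Estimation

Let $\mathcal X\subset\mathbb R^d$ be a product of $d$ intervals, each equal to $[-1,1]$ or $[0,1]$. The parameter of interest is $m(0)$. The origin is an interior point if $\mathcal X=[-1,1]^d$ and a boundary point otherwise. For example, $\mathcal X=[0,1]$ is one side of a regression discontinuity design.

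We write $|t|$ for the maximum norm, $|I|$ for the length of an interval, and $\Pi_k$ for the polynomials of total degree at most $k$. A *window* of radius $r>0$ is a set $z+r\mathcal X$ contained in $\mathcal X$. A *box* is a product of closed, possibly degenerate, intervals.

**Assumption 1 (Data-generating process).** *The pairs $(Y_i,X_i)$, $i\le n$, are i.i.d. with $Y_i=m(X_i)+\varepsilon_i$, where $m$ is a bounded Borel function on $\mathcal X$. The covariate has a density $f$ on $\mathcal X$ with $\Lambda^{-1}\le f\le\Lambda$ and $|f(t)-f(t')|\le\zeta(|t-t'|)$. Almost surely,*
$$\mathbb E[\varepsilon_i\mid X_i]=0,\qquad \mathbb E[\varepsilon_i^2\mid X_i]\ge\Lambda^{-1},\qquad \mathbb E[\varepsilon_i^4\mid X_i]\le\Lambda .$$

Here $\Lambda\ge\max\{4,2^d\}$, and $\zeta$ is nondecreasing with $\zeta(0+)=0$. Both are fixed, and neither is used by the procedure. For a set of functions $\mathcal M$, let $\mathrm{CP}(I,\mathcal M)$ be the infimum of $\mathbb P[m(0)\in I]$ over all $m\in\mathcal M$ and all distributions obeying Assumption 1. A sequence $I_n$ is *honest on* $\mathcal M$ if $\liminf_n\mathrm{CP}(I_n,\mathcal M)\ge1-\alpha$, where $0<\alpha<1/2$.

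### 2.1 The Models

**Definition 1.** A nonempty set $\mathcal M$ of bounded Borel functions on $\mathcal X$ is a *unit-free model of order $k$* if
$$t\mapsto a\,m(z+rt)+\pi(t)$$
belongs to $\mathcal M$ for all $m\in\mathcal M$, $a\ge0$, $\pi\in\Pi_k$, and windows $z+r\mathcal X$.

For $k=0$ this is just the invariance described in the introduction. A higher order says that the assumption is also indifferent to polynomial trends, as convexity is to linear ones. Closure under $\Pi_k$ is no restriction for an interval that shifts by $\pi(0)$ when $\pi(X_i)$ is added to each outcome: such an interval is honest on $\mathcal M$ exactly when it is honest on $\mathcal M+\Pi_k$.

**Definition 2.** A sequence of Borel functions $g_j$ on $\mathcal X$ is *invisible* if there are uniformly bounded Borel functions $u_j$ such that
$$\mathrm{Leb}\{g_j\ne u_j\}\to0\qquad\text{and}\qquad\int_Ru_j\to0\ \text{ for every box }R\subseteq\mathcal X .$$
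A unit-free model is *informative* if $g_j(0)\to0$ for every invisible sequence in it.

Narrow spikes and rapid oscillations are the typical invisible sequences. Informativeness is a qualitative property, involving no rate, exponent or estimator.

### 2.2 The Confidence Interval

**Assumption 2 (Kernel).** *The kernel $K$ is bounded, Borel and nonnegative, is positive on $(-1,1)^d$, and vanishes outside $[-1,1]^d$.*

Fix a degree $q\ge k$. Let $\mathbf r_q$ list the monomials of degree at most $q$, starting with the constant, and let $\mathbf e_0$ be the first unit vector. For a bandwidth $h$, set
$$\Gamma(h)=\frac1{nh^d}\sum_i(K\mathbf r_q\mathbf r_q')(X_i/h),\qquad w_i=\frac1{nh^d}\,\mathbf e_0'\Gamma(h)^{-1}(K\mathbf r_q)(X_i/h).$$
Let $\hat\varepsilon_i$ be the residuals from this kernel-weighted polynomial fit, and let $c_\alpha=\Phi^{-1}(1-\alpha/2)$. Define
$$I_{\mathtt{rbc}}(h)=\Big[\sum_iw_iY_i\ \pm\ c_\alpha\Big(\sum_iw_i^2\hat\varepsilon_i^2\Big)^{1/2}\Big],$$
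with $I_{\mathtt{rbc}}(h)=\mathbb R$ if $\Gamma(h)$ is singular. For $q=p+1$ this is the interval that CCF recommend for a degree-$p$ estimator, with the same kernel and bandwidth used for bias correction (see Calonico, Cattaneo and Titiunik, 2014, Remark 7).

Only the choice of bandwidth is new. Take numbers $1\le\tau\le\kappa$ and a nonrandom initial bandwidth $h_0\le\kappa^{-2/d}$. The candidates are
$$\mathcal H=\{h=2^{-j}h_0:\ j=0,1,\dots,\ \ nh^d\ge\kappa^6\}.$$
With each $h$ associate the larger radius $b=\kappa^{2/d}h$, and estimate the size of the bias by
$$\hat B(h)=\min_{\pi\in\Pi_k}\ \max_{R\subseteq b\mathcal X}\ \Big|\frac1{nb^d}\sum_{i:\ X_i\in R,\ |X_i|>h}\{Y_i-\pi(X_i)\}\Big| ,$$
where $R$ ranges over boxes. This is the value of a linear program. It measures how well a polynomial fits the observations that surround the estimation window. Finally, let
$$\hat h=\max\Big\{h\in\mathcal H:\ \hat B(h)\le\frac\tau\kappa\,(nh^d)^{-1/2}\Big\},\qquad \hat I=I_{\mathtt{rbc}}(\hat h),$$
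with $\hat I=\mathbb R$ if no candidate passes.

To describe length, let $\omega(m;W)=\min_{\pi\in\Pi_k}\sup_W|m-\pi|$, and define the *oracle length*
$$\ell_n(m)=\inf_{0<b\le1}\big\{\omega(m;b\mathcal X)+(nb^d)^{-1/2}\big\}.$$
If $m$ is Hölder at the origin with exponent $s\le k+1$ and constant $M$, then $\ell_n(m)\lesssim M^{d/(2s+d)}n^{-s/(2s+d)}+n^{-1/2}$. This is the minimax length available to a researcher who knows $s$ and $M$. If $m\in\Pi_k$, then $\ell_n(m)=n^{-1/2}$.

## 3 Coverage and Length

### 3.1 Generic Bounds

Our main result holds in finite samples and treats interior and boundary points together.

**Theorem 1.** *Let $\mathcal M$ be an informative unit-free model of order $k\le q$, and let Assumptions 1 and 2 hold. There is a constant $C$, depending only on $\mathcal M$, $\Lambda$, $\zeta$, $K$, $d$, $q$ and $\alpha$, such that the following hold for all $n$, $\tau$, $\kappa$, $h_0$ as above and all $m\in\mathcal M$.*

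**(a)** $\ \mathbb P[m(0)\in\hat I]\ \ge\ 1-\alpha-C\tau^2/\kappa^2$.

**(b)** *If $nh_0^d\ge\kappa^6$ and $\ell_n(m)\le2^{-d}\kappa^{-4}$, then*
$$\big|\mathbb P[m(0)\in\hat I]-(1-\alpha)\big|\le C(\tau^2/\kappa^2+\tau^{-4})$$
*and*
$$\mathbb P\Big[\,|\hat I|>C\max\big\{\kappa\,\ell_n(m),\ (nh_0^d)^{-1/2}\big\}\Big]\le C(\tau^2/\kappa^2+\tau^{-4}).$$

Part (a) places no bound on $m$ or on its derivatives. Part (b) shows that coverage is asymptotically exact once the oracle length is small. With the largest choice $h_0=\kappa^{-2/d}$, the length bound is simply $C\kappa\,\ell_n(m)$. Both error terms vanish if $\tau\to\infty$ and $\tau/\kappa\to0$, however slowly $\kappa$ grows.

### 3.2 Validity and the Role of the Model

Outside the informative models, no procedure works. Let $\mathbb P_0$ be the distribution under which $X$ is uniform and $Y$ is an independent standard Normal variable. Its regression function is zero, which belongs to every unit-free model.

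**Theorem 2.** *Let $\mathcal M$ be unit-free but not informative. There are $\delta_0>0$ and $\varsigma\in\{-1,1\}$ such that the following hold for every $n$, every interval $I$, and every $\delta\in[0,\delta_0]$.*

**(a)** $\ \mathbb P_0[\varsigma\delta\in I]\ge\mathrm{CP}(I,\mathcal M)$.

**(b)** *If $I$ has coverage at least $1-\alpha$ on $\mathcal M$ when the design is uniform and the errors are standard Normal, then*
$$\mathbb P_0[\varsigma\delta\in I]\ge1-\alpha-\{\exp(n\delta^4/\delta_0^4)-1\}^{1/2}.$$

By (a), a fixed range of false values is covered at the nominal rate, whatever the sample size. By (b), even exact knowledge of the error distribution cannot give length $o(n^{-1/4})$ at the zero function. Combining the two theorems gives the dichotomy.

**Corollary 1.** *Let $\mathcal M$ be a unit-free model of order $k\le q$. Let $\tau\to\infty$, $\tau/\kappa\to0$, $\kappa^8/n\to0$, and $h_0=\kappa^{-2/d}$. The following are equivalent.*

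**(a)** *Some sequence of intervals is honest on $\mathcal M$ and has length tending to zero in $\mathbb P_0$-probability.*

**(b)** *$\mathcal M$ is informative.*

**(c)** *$\hat I$ is honest on $\mathcal M$.*

*When they hold, $\hat I$ has asymptotically exact coverage and length $O_{\mathbb P}(\kappa\,\ell_n(m))$, uniformly over all $m\in\mathcal M$ with $\ell_n(m)\le2^{-d}\kappa^{-4}$.*

Thus consistency at a single function implies adaptation at every function. Hölder balls, which are not unit-free, behave quite differently: they permit consistent inference but no adaptation.

The criterion is usually easy to check.

**Proposition 1.** *At an interior point, the following unit-free models are informative:*

**(a)** *the coordinatewise nondecreasing functions $(k=0)$, and the convex functions $(k=1)$;*

**(b)** *for $d=1$, the $C^{k+1}$ functions for which $m^{(k+1)}$ changes sign at most $k$ times.*

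*At interior and boundary points, for fixed $A\ge1$ and $s_0>0$, so are:*

**(c)** *the functions for which there exist $c\ge0$ and $s\ge s_0$ with $cr^s\le\omega(m;W)\le Acr^s$ for every window $W$, where $r$ is its radius;*

**(d)** *for $d=1$, the functions with $m^{(k)}$ Lipschitz, $\operatorname{ess\,sup}|m^{(k+1)}|\le A\operatorname{ess\,inf}|m^{(k+1)}|$, and at most one sign change in $m^{(k+1)}$;*

**(e)** *the smallest unit-free model of order $k$ containing a given $m\in C^J(\mathcal X)$, provided that at every point some partial derivative of $m$ of order in $\{k+1,\dots,J\}$ is nonzero.*

*Finite unions of informative models of the same order are informative. The model in (b) is not informative if $k+1$ sign changes are allowed. The models in (a) are not informative when $\mathcal X=[0,1]$.*

Shape restrictions and the local self-similarity in (c) are therefore instances of one condition, and the researcher need not know which applies. Part (b) gives a sharp threshold. For $k=1$, one inflection point at an unknown location still permits adaptive inference, while two rule out shrinking honest intervals altogether.

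### 3.3 Comparing Undersmoothing and Bias Estimation

The interval $\hat I$ uses both classical remedies. It estimates the bias, and it undersmooths by a diverging factor relative to that estimate.

A nonrandom bandwidth cannot replace the first step. For example, take $d=1$, $q=2$, a uniform kernel and design, and the convex function $m(t)=|t|/h$. As $nh\to\infty$, the interval $I_{\mathtt{rbc}}(h)$ collapses to $3/16$, although $m(0)=0$.

The loss of length from the second step cannot be avoided either. Call a sequence of intervals *universal of order $k$* if it is honest on every informative model of order $k$.

**Theorem 3.** *Let $I_n$ be universal of order $k$. Suppose that either*

**(a)** *$\mathcal X=[-1,1]^d$ and $m$ belongs to some informative model of order $k$; or*

**(b)** *$\mathcal X=[0,1]$ and $m^{(k+1)}$ is continuous and nowhere zero.*

*Then, with a uniform design and standard Normal errors,*
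$$\liminf_{n\to\infty}\ \mathbb P_m\big[\,|I_n|\ge L\,\ell_n(m)\big]\ge1-2\alpha\qquad\text{for every }L<\infty .$$

At interior points, Theorems 1 and 3 determine the optimal length of a universal interval, function by function. Whenever $\ell_n(m)\to0$, every diverging multiple of $\ell_n(m)$ is attainable and no bounded multiple is. An interval tailored to one model, such as a parametric model, may of course be shorter.

Theorem 3 also shows that the order $k$ must be supplied by the researcher. For $m(t)=t$, the oracle length is of order $n^{-1/3}$ when $k=0$ and $n^{-1/2}$ when $k=1$.

### 3.4 Practical Choices and Higher Order Accuracy

The check can also serve as a safeguard for a conventional bandwidth. Start from a degree-$p$ estimator, bias correct so that $q=p+1$, and apply the check with $k=p+1$.

**Corollary 2.** *Let $d=1$, $k=q=p+1$, $\tau=\log n$ and $\kappa=\log^2n$. Let $h_0=O(n^{-1/(2p+3)})$ with $nh_0\ge n^c$ for some $c>0$. Then $\hat I$ is honest on every informative model of order $p+1$. Moreover, under any fixed distribution obeying Assumption 1 for which $m$ is $C^{p+2}$ near the origin,*
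$$\mathbb P\big[\hat I\ne I_{\mathtt{rbc}}(h_0)\big]=o\big((nh_0)^{-1}\big).$$

The admissible $h_0$ include the MSE-optimal and coverage error optimal bandwidths of CCF. The probability above is absorbed by the remainder in their Edgeworth expansions, so those expansions hold for $\hat I$ under their assumptions. For $p=1$ at an interior point, $\hat I$ keeps length of order $n^{-2/5}$ and coverage error $O(n^{-4/5})$. This is compatible with Theorem 3, because bias correction raises the order from $p$ to $p+1$, and relative to the higher order the MSE-optimal bandwidth already undersmooths.

The constant in Theorem 1 depends on the model. For a given model and given $\Lambda$ and $\zeta$, large fixed values of $\tau$ and $\kappa/\tau$, with a slightly higher nominal level, give coverage at least $1-\alpha$ for every $n$. By Theorem 3, no fixed values serve all models. The threshold $\tau$ is measured in the units of $Y$, which is immaterial asymptotically but matters in a finite sample. We do not study its numerical calibration.

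## 4 Conclusion

We have characterized the unit-free assumptions under which pointwise inference on a regression function is possible. Under each of them the bias is controlled by an observable lack of fit. As a result, one robust bias-corrected interval is honest under all assumptions of a given order, and at interior points no interval with this property has a better order of length. A researcher who cannot justify any such assumption must use information that is not unit-free, such as a numerical smoothness bound.

---

# Supplement

## S.1 Notation and Preliminary Facts

The letters $c$ and $C$ denote positive constants that may change from line to line. In Sections S.2 and S.3 they depend only on the quantities listed in Theorem 1. We abbreviate $\omega(b)=\omega(m;b\mathcal X)$, which is nondecreasing in $b$, and write $\mathbf X=(X_1,\dots,X_n)$.

**Invisible sequences.** Write $u_j\rightharpoonup0$ if $\int u_j\varphi\to0$ for every integrable $\varphi$. For uniformly bounded $u_j$, this is equivalent to $\int_Ru_j\to0$ for each box $R$. The convergence is then uniform over boxes, because the integrals are uniformly Lipschitz in the corners of $R$. Three facts follow.

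- **(I1)** Subsequences, sums and bounded scalar multiples of invisible sequences are invisible. So is any sequence tending to zero in measure. If $g_j$ is invisible and $z_j+r\mathcal X$ are windows of a fixed radius, then $g_j(z_j+r\,\cdot)$ is invisible.
- **(I2)** A uniformly bounded invisible sequence satisfies $g_j\rightharpoonup0$. On a fixed set of positive measure, an invisible sequence cannot satisfy $g_j\ge c$, or $g_j\le-c$, or $|g_j|\to\infty$.
- **(I3)** In an informative model, invisible sequences tend to zero uniformly on $\frac12\mathcal X$. To see this, apply Definition 2 to $g_j(z_j+\cdot/2)$ with arbitrary $z_j\in\frac12\mathcal X$.

**A maximal inequality.** Let $(\xi_i,X_i)$ be i.i.d. and let $\mathcal A$ be a pointwise measurable VC class of sets. By van der Vaart and Wellner (1996, Theorems 2.6.4 and 2.14.1), for $v\in\{2,4\}$,
$$\mathbb E\sup_{S\in\mathcal A}\Big|\sum_i\{\xi_i1_S(X_i)-\mathbb E\,\xi_i1_S(X_i)\}\Big|^v\le C\,\mathbb E\Big(\sum_i\xi_i^2\Big)^{v/2},\tag{S.1}$$
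where $C$ depends only on the VC dimension.

**The oracle bandwidth.** Define $b_n$ by $(nb_n^d)^{-1/2}=\ell_n(m)$. Since $\ell_n(m)\ge n^{-1/2}$, we have $b_n\le1$. Moreover,
$$\omega(b)\le\ell_n(m)\ \text{ for }b<b_n,\qquad\qquad\omega(4b_n)\ge\ell_n(m)/2\ \text{ if }4b_n\le1.\tag{S.2}$$
For the first claim, $(nb^d)^{-1/2}>\ell_n(m)$, so the infimum defining $\ell_n(m)$ can be restricted to radii larger than $b$. For the second, evaluate the expression in that infimum at $4b_n$.

**Design and noise.** For $h\in\mathcal H$ and $b=\kappa^{2/d}h$, let $\mathcal A_b$ consist of the sets $R\cap\{m>\pi\}$ and $R\cap\{m<\pi\}$, with $R\subseteq b\mathcal X$ a box and $\pi\in\Pi_k$. This class contains the boxes themselves, because $m$ is bounded. It is pointwise measurable. Its VC dimension is bounded in terms of $d$ and $k$ alone, since it is formed from boxes and positivity sets of the linear span of $m$ and $\Pi_k$. Define
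$$\Delta(b)=b^{-d}\sup_{S\in\mathcal A_b}\Big|\frac1n\sum_i1_S(X_i)-\mathbb P[X\in S]\Big|,\qquad Z(h)=\max_{R\subseteq b\mathcal X}\Big|\frac1{\sqrt{nb^d}}\sum_{X_i\in R,\ |X_i|>h}\varepsilon_i\Big| .$$
Apply (S.1) with $\xi_i=1\{|X_i|\le b\}$ and with $\xi_i=\varepsilon_i1\{h<|X_i|\le b\}$. As $nb^d\ge1$, this gives
$$\mathbb E\Delta(b)^2\le C/(nb^d),\qquad\qquad\mathbb EZ(h)^4\le C.\tag{S.3}$$

Let $G$ be the event that, for all $h\in\mathcal H$,
$$\Delta(b)\le(nb^d)^{-1/4},\qquad\#\{i:|X_i|\le h\}\le Cnh^d,\qquad\lambda_{\min}(\Gamma(h))\ge c .$$
It depends only on $\mathbf X$. By Assumptions 1 and 2, $\lambda_{\min}(\mathbb E\Gamma(h))$ is bounded below. So for suitable $c$ and $C$, Chebyshev's inequality bounds the failure probability at a given $h$ by $C(nh^d)^{-1/2}$. Summing over the geometric grid,
$$\mathbb P[G^c]\le C\kappa^{-3}.\tag{S.4}$$

## S.2 Proof of Main Result

We prove Theorem 1 using Lemmas 2 and 3 of Section S.3. Since $\tau\ge1$, we may assume that $\kappa\ge\kappa_0$ for a large constant $\kappa_0$; otherwise the claims hold by enlarging $C$. In particular, $h\le b/4$.

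**Step 1: The bias at the selected bandwidth.** Define the nonrandom numbers
$$U(h)=\sqrt{nb^d}\,\omega(b/4),\qquad\qquad\eta(h)=\sqrt{nh^d}\,\omega(h)\le U(h)/\kappa .$$
A candidate $h$ passes the check exactly when $\sqrt{nb^d}\,\hat B(h)\le\tau$. Apply Lemma 2 to the polynomial that attains $\hat B(h)$. It shows that, on $G$, every passing candidate satisfies
$$U(h)\le C_1\{\tau+Z(h)\}.$$
Hence a candidate with $U(h)>2C_1\tau$ can pass on $G$ only if $Z(h)\ge U(h)/(2C_1)$. By (S.3), this has probability at most $CU(h)^{-4}$.

Let $E$ be the event that $G$ occurs and some candidate passes. Then
$$\mathbb E[U(\hat h)^21_E]\le4C_1^2\tau^2+C\sum_{h:\ U(h)>2C_1\tau}U(h)^{-2}\le C\tau^2,$$
because $U(2h)\ge2^{d/2}U(h)$. Therefore
$$\mathbb E[\eta(\hat h)^21_E]\le C\tau^2/\kappa^2.\tag{S.5}$$

**Step 2: Coverage.** The event $\{\hat h=h\}$ is determined by the values $\hat B(h')$ with $h'\ge h$. It thus depends only on $\mathbf X$ and on the outcomes with $|X_i|>h$. The interval $I_{\mathtt{rbc}}(h)$ depends only on $\mathbf X$ and on the outcomes with $|X_i|\le h$. The two are independent given $\mathbf X$.

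We may therefore apply Lemma 3 on each event $G\cap\{\hat h=h\}$ and sum over $h$. Using (S.5) and $(nh^d)^{-1/3}\le\kappa^{-2}$, we obtain
$$\big|\mathbb P[\{m(0)\in\hat I\}\cap E]-(1-\alpha)\mathbb P[E]\big|\le C\tau^2/\kappa^2,\tag{S.6}$$
$$\mathbb P\big[\{|\hat I|>C(n\hat h^d)^{-1/2}\}\cap E\big]\le C\tau^2/\kappa^2.\tag{S.7}$$
On $G\setminus E$ the interval is $\mathbb R$. Part (a) now follows from (S.4) and (S.6).

**Step 3: A large candidate passes.** Let $h_*$ be the largest number of the form $2^{-j}h_0$, $j\ge0$, for which $b_*=\kappa^{2/d}h_*<b_n$. Either $h_*=h_0$ or $b_*\ge b_n/2$. Under the conditions of part (b),
$$(nh_*^d)^{-1/2}\le\max\{(nh_0^d)^{-1/2},\ 2^{d/2}\kappa\,\ell_n(m)\}\le\kappa^{-3},\tag{S.8}$$
so $h_*\in\mathcal H$. By (S.2), $\sqrt{nb_*^d}\,\omega(b_*)\le1$. Insert the best polynomial approximation of $m$ on $b_*\mathcal X$ into the definition of $\hat B(h_*)$. On $G$ this yields
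$$\sqrt{nb_*^d}\,\hat B(h_*)\le Z(h_*)+\frac{\#\{i:|X_i|\le b_*\}}{nb_*^d}\le Z(h_*)+2^d\Lambda+1 .$$
By (S.3) and (S.4), the event $E\cap\{\hat h\ge h_*\}$ has probability at least $1-C\tau^{-4}-C\kappa^{-3}$. Together with (S.6), (S.7) and (S.8), this proves part (b). ∎

## S.3 Lemmas

Throughout this section $\mathcal M$ is informative of order $k$. Put $A_0=2^{4d+1}$.

**Lemma 1.** *There is $c_0>0$ such that every $g\in\mathcal M$ with $g(0)\ne0$ has the following properties.*

**(a)** $\ \mathrm{Leb}\{|g|>c_0|g(0)|\}\ge c_0$.

**(b)** *If $\sup_{\mathcal X}|g|\le A_0|g(0)|$, then $\max_R|\int_Rg\varphi|\ge c_0|g(0)|$ for every $\varphi:\mathcal X\to[\Lambda^{-1},\Lambda]$ with modulus of continuity $\zeta$.*

*Proof.* Both properties are preserved when $c_0$ is decreased, and we may normalize $|g(0)|=1$.

If (a) failed for every $c_0$, there would be $g_j\in\mathcal M$ with $|g_j(0)|=1$ tending to zero in measure. By (I1), this contradicts informativeness.

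If (b) failed for every $c_0$, there would be uniformly bounded $g_j\in\mathcal M$ with $|g_j(0)|=1$, and weights $\varphi_j$, such that $g_j\varphi_j\rightharpoonup0$. By the Arzelà–Ascoli theorem, $1/\varphi_j$ converges uniformly along a subsequence. Along it $g_j\rightharpoonup0$, again a contradiction. ∎

The next lemma is the key step. It removes the boundedness condition from Lemma 1(b), replaces the integral by a sum over sample points, and omits the estimation window.

**Lemma 2.** *There are constants $C_1$ and $\kappa_0$ with the following property. Let $m\in\mathcal M$, $\kappa\ge\kappa_0$, $h\in\mathcal H$ and $N=nb^d$. If $\Delta(b)\le N^{-1/4}$, then for every $\pi\in\Pi_k$,*
$$\sup_{(b/4)\mathcal X}|m-\pi|\ \le\ C_1\max_{R\subseteq b\mathcal X}\Big|\frac1N\sum_{X_i\in R,\ |X_i|>h}(m-\pi)(X_i)\Big| .$$

*Proof.* Put $g(t)=(m-\pi)(bt)$, which belongs to $\mathcal M$. Write $\Delta=\Delta(b)$ and $\lambda=h/b$. Then $\lambda^d=\kappa^{-2}$, and $\Delta\le\kappa^{-2}$ because $N\ge\kappa^8$.

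On $\mathcal X$, let $\mu$ put mass $1/N$ at each point $X_i/b$ with $|X_i|\le b$, and let $\nu(dt)=f(bt)\,dt$. These measures differ by at most $\Delta$ on boxes and on all sets $R\cap\{g>y\}$ and $R\cap\{g<y\}$, $y\in\mathbb R$. Let $\mu^\circ$ be $\mu$ with the mass in $\lambda\mathcal X$ removed. The removed mass satisfies
$$\mu(\lambda\mathcal X)\le\Lambda(2\lambda)^d+\Delta.\tag{S.9}$$
Let $S=\sup_{\frac14\mathcal X}|g|$, and assume $S>0$. We must find a box $R$ with $|\int_Rg\,d\mu^\circ|\ge cS$.

*Choice of a point.* Let
$$M=\sup_{t\in\frac12\mathcal X}(\tfrac12-|t|)^{4d}|g(t)|,$$
so that $4^{-4d}S\le M<\infty$. Choose $z\in\frac12\mathcal X$ at which this weighted value is at least $M/2$. Put $r=(\frac12-|z|)/2$ and $W=z+r\mathcal X$. On $W$ we have $\frac12-|t|\ge r$. Consequently
$$\sup_W|g|\le Mr^{-4d}\le A_0|g(z)|,\qquad\qquad|g(z)|\ge\tfrac12(8r)^{-4d}S.\tag{S.10}$$

*Case 1: $c_0r^d\ge12A_0\Delta$.* Apply Lemma 1(b) to $g(z+r\,\cdot)$ with the weight $f(b(z+r\,\cdot))$. It gives a box $R\subseteq W$ with
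$$\Big|\int_Rg\,d\nu\Big|\ge c_0r^d|g(z)| .$$
Write the positive and negative parts of $g$ as integrals of the indicators of their level sets. By (S.10), this gives $|\int_Rg\,d(\mu-\nu)|\le2A_0|g(z)|\Delta$.

If $W$ meets $\lambda\mathcal X$, then $\frac12-2r=|z|\le r+\lambda$, so $r\ge1/12$ once $\lambda\le1/4$. By (S.9), whether or not they meet, $\mu(W\cap\lambda\mathcal X)\le\Lambda(24\lambda r)^d+\Delta$. Take $\kappa_0$ so large that $A_0\Lambda(24\lambda)^d\le c_0/4$. Then
$$\Big|\int_Rg\,d\mu^\circ\Big|\ge|g(z)|\big\{c_0r^d-A_0\Lambda(24\lambda r)^d-3A_0\Delta\big\}\ge\tfrac12c_0r^d|g(z)|\ge cS,$$
where the last step uses (S.10) and $r\le1$.

*Case 2: $c_0r^d<12A_0\Delta$.* Now $r^{-4d}\ge c\Delta^{-4}\ge cN$, so (S.10) gives $|g(z)|\ge cNS$. Apply Lemma 1(a) to $g(z+\cdot/2)$. It shows that the set $F=\{|g|>c_0|g(z)|\}$ has Lebesgue measure at least $2^{-d}c_0$. For $\kappa_0$ large,
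$$\mu^\circ(F)\ge2^{-d}c_0/\Lambda-2\Delta-\mu(\lambda\mathcal X)>0 .$$
Thus $F$ contains an atom $t$ of $\mu^\circ$. For the box $R=\{t\}$ we obtain $|\int_Rg\,d\mu^\circ|\ge c_0|g(z)|/N\ge cS$. ∎

**Lemma 3.** *Let $h\in\mathcal H$, $N=nh^d$ and $\eta=\sqrt N\,\omega(h)$. On $G$,*
$$\big|\mathbb P[m(0)\in I_{\mathtt{rbc}}(h)\mid\mathbf X]-(1-\alpha)\big|+\mathbb P\big[\,|I_{\mathtt{rbc}}(h)|>CN^{-1/2}\ \big|\ \mathbf X\big]\le C(\eta^2+N^{-1/3}).$$

*Proof.* We condition on $\mathbf X$ throughout and may assume $\eta\le1$. On $G$, at most $CN$ weights are nonzero, $|w_i|\le C/N$, and $\sum_iw_i=1$. Hence
$$s^2=\sum_iw_i^2\,\mathbb E[\varepsilon_i^2\mid X_i]\asymp1/N .$$
The fit reproduces $\Pi_k$, so the bias $\beta=\sum_iw_im(X_i)-m(0)$ satisfies $|\beta|\le C\omega(h)$. That is, $|\beta|/s\le C\eta$.

Let $\tilde s^2=\sum_iw_i^2\varepsilon_i^2$ and $\hat s^2=\sum_iw_i^2\hat\varepsilon_i^2$. The fourth moment bound gives
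$$\mathbb E(\tilde s/s-1)^2\le\mathbb E(\tilde s^2/s^2-1)^2\le C/N .$$
By the triangle inequality, and again because the fit reproduces $\Pi_k$,
$$\frac{|\hat s-\tilde s|}s\le C\max_{|X_i|\le h}|\hat\varepsilon_i-\varepsilon_i|\le C\omega(h)+C\Big|\frac1N\sum_i(K\mathbf r_q)(X_i/h)\varepsilon_i\Big| .$$
The right side has second moment at most $C/N$. Chebyshev's inequality therefore gives $\mathbb P[|\hat s/s-1|>N^{-1/3}]\le CN^{-1/3}$, which implies the bound on length.

By the Berry–Esseen theorem, the distribution function of $\sum_iw_i\varepsilon_i/s$ is within $CN^{-1/2}$ of $\Phi$. The coverage probability is thus
$$\Phi(c_\alpha-\beta/s)-\Phi(-c_\alpha-\beta/s)+O(N^{-1/3})=1-\alpha+O(\eta^2+N^{-1/3}).\qquad∎$$

## S.4 Proofs of the Remaining Results

### Proof of Theorem 2

After passing to a subsequence and normalizing, there is an invisible sequence $g_j\in\mathcal M$ with $g_j(0)=\varsigma\in\{-1,1\}$. Let $u_j$ be as in Definition 2, with $|u_j|\le A$ for some $A\ge1$. Set $\delta_0=1/(20A)$, and fix $n$ and $\delta\in[0,\delta_0]$.

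**(a)** Let $\psi(y)=\operatorname{sgn}(y)/\mathbb E_0|Y|$, and let $Q_j$ have density $1+\delta u_j(X)\psi(Y)$ with respect to $\mathbb P_0$. Under $Q_j$ the design is uniform, and the conditional first, second and fourth moments of $Y$ are $\delta u_j(X)$, $1$ and $3$.

Let $P_j$ be the distribution obtained from $Q_j$ by adding $\delta(g_j-u_j)(X)$ to $Y$. Its regression function is $\delta g_j\in\mathcal M$. Its errors have conditional variance at least $1-1/400$ and conditional fourth moment at most $(3^{1/4}+1/20)^4<4$. So Assumption 1 holds, and $P_j^n[\varsigma\delta\in I]\ge\mathrm{CP}(I,\mathcal M)$.

The total variation distance between $P_j^n$ and $Q_j^n$ is at most $n\,\mathrm{Leb}\{g_j\ne u_j\}$, which tends to zero. The densities $dQ_j^n/d\mathbb P_0^n$ are uniformly bounded. Since $u_j\rightharpoonup0$, they converge to $1$ when integrated against products of integrable functions of the individual observations. Such products span a dense subspace of $L^1(\mathbb P_0^n)$. Hence $Q_j^n[\varsigma\delta\in I]\to\mathbb P_0[\varsigma\delta\in I]$, which proves (a).

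**(b)** Now let $P_j$ and $Q_j$ be the Normal regressions with means $\delta g_j$ and $\delta u_j$. Again their $n$-fold products merge in total variation. The density $V_j=dQ_j/d\mathbb P_0$ satisfies
$$\mathbb E_0[(V_j-1-\delta u_j(X)Y)^2\mid X]=e^{\delta^2u_j^2}-1-\delta^2u_j^2\le(\delta/\delta_0)^4 .$$
Along a subsequence, $V_j$ converges weakly in $L^2(\mathbb P_0)$ to some $V$ with mean one, while $u_j(X)Y$ converges weakly to zero. Thus $\mathbb E_0(V-1)^2\le(\delta/\delta_0)^4$. The $n$-fold products converge weakly to $V^{\otimes n}$, and
$$\mathbb E_0(V^{\otimes n}-1)^2=\{1+\mathbb E_0(V-1)^2\}^n-1\le\exp(n\delta^4/\delta_0^4)-1 .$$
The Cauchy–Schwarz inequality completes the proof. ∎

### Proof of Corollary 1

If $\mathcal M$ is not informative, Theorem 2(a) with $\delta=0$ and $\delta=\delta_0$ gives $\liminf_n\mathbb P_0[|I_n|\ge\delta_0]\ge1-2\alpha$ for every honest sequence. So (a) implies (b).

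Theorem 1 shows that (b) implies (c) and the final statement.

Finally, $\Pi_k$ is informative by Proposition 1(c). Applying Theorem 1(b) to this model gives $|\hat I|=O_{\mathbb P_0}(\kappa/\sqrt n)$. So (c) implies (a). ∎

### Proof of Theorem 3

We may take $L\ge3$. Write $\ell_n=\ell_n(m)$, fix $\theta\in(0,1/4]$, and define
$$m_n(t)=m(t)+L\ell_n\,1\{|t|\le\theta b_n\}\quad\text{in case (a)},$$
$$m_n(t)=m(t)+L\ell_n\Big(1-\frac t{\theta b_n}\Big)_+^{k+1}\quad\text{in case (b)}.$$
We show below that, for all small $\theta$, a single informative model contains $m$ and every $m_n$. The sequence $I_n$ is honest on that model. The Kullback–Leibler divergence between the samples under $m_n$ and $m$ is at most $nL^2\ell_n^2(\theta b_n)^d/2=L^2\theta^d/2$. By Pinsker's inequality,
$$\liminf_n\mathbb P_m\big[m(0)\in I_n\text{ and }m(0)+L\ell_n\in I_n\big]\ge1-2\alpha-L\theta^{d/2}/2 .$$
Letting $\theta\to0$ gives the theorem.

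**The model in case (b).** Here $\omega(b)\asymp b^{k+1}$, so $\ell_n\asymp b_n^{k+1}$ uniformly in $n$. The $(k+1)$th derivative of $m_n-m$ is constant on $[0,\theta b_n)$ and zero beyond. For small $\theta$, the absolute value of this constant exceeds $2\sup|m^{(k+1)}|$ and is bounded in $n$. So $m$ and all $m_n$ lie in the model of Proposition 1(d), for some $A$.

**The model in case (a).** Let $\mathcal M$ be an informative model containing $m$. The functions $a\,m_n(z+r\,\cdot)+\pi$, over all $n$, $a\ge0$, windows and $\pi\in\Pi_k$, form a unit-free model. It suffices to show that this model is informative, and then to take its union with $\mathcal M$.

An invisible sequence in it has the form
$$\tilde g_j=g_j+\gamma_j1_{D_j},\qquad g_j=a_jm(z_j+r_j\,\cdot)+\pi_j\in\mathcal M,\qquad\gamma_j=a_jL\ell_{n_j},$$
where $D_j=\{t\in\mathbb R^d:|t-t_j|\le\theta s_j\}$, $t_j=-z_j/r_j$ and $s_j=b_{n_j}/r_j$. We must show that $\tilde g_j(0)\to0$, and may pass to subsequences freely.

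If $\gamma_j\to0$, then $g_j$ is invisible and the claim follows. If the distance from the origin to $\partial D_j$ exceeds a fixed $r\in(0,1]$, then $1_{D_j}$ is constant on $r\mathcal X$. In that case $\tilde g_j(r\,\cdot)$ is an invisible sequence in $\mathcal M$, and the claim follows again. It remains to exclude the possibility that $\gamma_j\ge\gamma>0$ while the distance from the origin to $\partial D_j$ tends to zero.

Suppose first that $s_j\to0$. Then $t_j\to0$ and $\mathrm{Leb}(D_j)\to0$, so $g_j$ is invisible. By (I3), it tends to zero uniformly on $\frac12\mathcal X$. For large $j$ this set contains $t_j+4s_j\mathcal X$, which the map $t\mapsto z_j+r_jt$ carries onto $4b_{n_j}\mathcal X$. By (S.2),
$$\sup_{\frac12\mathcal X}|g_j|\ge a_j\,\omega(4b_{n_j})\ge\gamma_j/(2L),$$
a contradiction.

Suppose instead that $s_j\ge s>0$, and put $r=\min\{1,s/8\}$. For large $j$, $r\mathcal X\subseteq t_j+(s_j/2)\mathcal X$. By (S.2), on $r\mathcal X$ we can then write
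$$\tilde g_j/\gamma_j=\pi_j'+e_j+1_{D_j},\qquad\pi_j'\in\Pi_k,\qquad|e_j|\le1/L\le1/3 .$$
The polynomials $\pi_j'$ are bounded, since otherwise a subsequence would diverge on a set of positive measure, contrary to (I2). Along a subsequence, $\pi_j'\to\pi'$ and $1_{D_j}\to1_D$ almost everywhere on $r\mathcal X$, for a box $D\subseteq r\mathcal X$. By (I2), $|\pi'+1_D|\le1/3$ almost everywhere on $r\mathcal X$.

The cubes $D_j$ have sides at least $2\theta s$ and boundaries approaching the origin. So both $D$ and $r\mathcal X\setminus D$ have positive measure. Thus $\pi'$ takes values at most $-2/3$ and values at least $-1/3$, but lies strictly between them only on a null set. This is impossible for a continuous function on a cube. ∎

### Proof of Corollary 2

Honesty follows from Theorem 1(a). For the second claim, $h_0\in\mathcal H$ for large $n$. Put $b=\kappa^2h_0$ and $N=nb$. Taylor's theorem gives $N\omega(b)^2=O(nb^{2p+5})\to0$. By Bernstein's inequality, $b\mathcal X$ contains at most $CN$ observations, except with probability $e^{-cN}$. On that event, and for large $n$, the bandwidth $h_0$ passes unless $Z(h_0)>\tau/2$.

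Given $\mathbf X$, order the observations with $h_0<|X_i|\le b$ by their covariate, and let $S_j$ be the partial sums of their errors. Then $\sqrt NZ(h_0)\le2\max_j|S_j|$. Etemadi's inequality states that $\mathbb P[\max_j|S_j|\ge3x]\le3\max_j\mathbb P[|S_j|\ge x]$. The Fuk–Nagaev inequality (Nagaev, 1979, Corollary 1.8) states that, for independent centered $\xi_i$,
$$\mathbb P\Big[\Big|\sum_i\xi_i\Big|\ge x\Big]\le Cx^{-4}\sum_i\mathbb E\xi_i^4+2\exp\Big(-cx^2\Big/\sum_i\mathbb E\xi_i^2\Big).$$
Together they give
$$\mathbb P[Z(h_0)>\tau/2\mid\mathbf X]\le C\tau^{-4}N^{-1}+Ce^{-c\tau^2}=o\big((nh_0)^{-1}\big).\qquad∎$$

### Proof of Proposition 1

Each class is plainly unit-free. If one were not informative, it would contain an invisible sequence with $g_j(0)=1$ for all $j$, or with $g_j(0)=-1$ for all $j$. We derive a contradiction in each case.

**(a)** A nondecreasing $g_j$ would be at least $1$ on $[0,1]^d$ or at most $-1$ on $[-1,0]^d$, contrary to (I2). A convex $g_j$ satisfies
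$$g_j(t)+g_j(-t)\ge2g_j(0),\qquad\qquad g_j(t)-2g_j(t/2)\ge-g_j(0).$$
Both left sides are invisible, and one right side is a positive constant. This again contradicts (I2).

**(b)** By continuity and (I2), the minimum of $|g_j|$ over any fixed nondegenerate closed interval tends to zero. So we can choose $k+1$ nodes on each side of the origin, in fixed disjoint closed intervals not containing it, at which $g_j\to0$. Add the origin as a node. There are $k+2$ divided differences of order $k+1$ over consecutive nodes. Each is dominated by its term at the origin, so for large $j$ their signs alternate.

These divided differences are integrals of $g_j^{(k+1)}$ against consecutive B-splines. By total positivity of B-splines (Karlin, 1968, Chapter 10), such a sequence of integrals has no more sign changes than $g_j^{(k+1)}$ itself. Hence $g_j^{(k+1)}$ has at least $k+1$ sign changes, a contradiction.

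**(c)–(e)** It is enough to find a function $\chi$ with $\chi(0+)=0$ such that
$$\omega(g;W)\le\chi(r)\sup_{\mathcal X}|g|\quad\text{for all }g\in\mathcal M\text{ and all windows }W\text{ of radius }r.\tag{S.11}$$
Indeed, renormalize the invisible sequence so that $\sup|g_j|=1$. Then $g_j\rightharpoonup0$. Cover $\mathcal X$ by finitely many windows of a small radius $r$. On each, $g_j$ is within $\chi(r)$ of a bounded sequence of polynomials, and every limit point of these is bounded by $\chi(r)$. Thus $1\le2\chi(r)$, which is false for small $r$.

In (c), the window $\mathcal X$ gives $c\le\sup|g|$, so (S.11) holds with $\chi(r)=Ar^{s_0}$.

In (d), $g^{(k+1)}$ has constant sign on an interval of length $1/2$. A finite difference of order $k+1$ on that interval gives $\operatorname{ess\,inf}|g^{(k+1)}|\le C\sup|g|$. Taylor's theorem then gives (S.11) with $\chi(r)=CAr^{k+1}$.

In (e), it suffices to show that $\sup|\nabla g|\le C\sup|g|$ for $g=a\,m(z+r\,\cdot)+\pi$. Let $Q$ be the Taylor polynomial of $g$ of degree $J$ at the origin. By compactness, $Q$ has a coefficient of size at least $car^J$, while the $C^1$ norm of $g-Q$ is $a\cdot o(r^J)$ uniformly in $z$. Equivalence of norms on $\Pi_J$ gives the claim, together with $\sup|g|\ge car^J$, for all $r$ up to some $r_0>0$. For $r>r_0$, restricting $g$ to a smaller window gives $\sup|g|\ge car_0^J$. Then $a$ and $\sup|\pi|$ are both at most $C\sup|g|$, and the claim follows.

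**Remaining statements.** Every sequence in a finite union of models has a subsequence in one of them, which proves the claim about unions. The spikes $(1-j^2t^2)_+^{k+2}$ are invisible, equal $1$ at the origin, and have $k+1$ sign changes in their $(k+1)$th derivative. On $[0,1]$, the functions $(1-jt)_+$ are convex and invisible and equal $1$ at the origin, and their negatives are nondecreasing. ∎
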